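# A Locality Perspective on Decision-Focused Learning: Tight Black-Box Limits for Dual-Guided Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning is expensive because it places a solver inside the training loss. A common remedy is to train on a surrogate that splits across the problem instance, such as the Dual-Guided Loss (DGL), and to refresh it with occasional solves. We determine the worst-case cost of this remedy under model misspecification. Call a loss *$r$-local* if each of its terms reads the predictions of at most $r$ pick-one groups. DGL with fixed multipliers is $1$-local. We study learners that may use the solver without limit but access a class of $L$ models only as a black box, by inspecting models or exactly minimizing $r$-local losses. For every pick-one problem with bounded rewards, we show that learners that make $L^{o(1)}$ such calls and return a model from the class have asymptotic minimax excess regret exactly $2E_r$ per group. Here $E_r$ is the uniform distance from the decision value to the $r$-local functions. One fixed loss attains this value, so refreshing gives no worst-case gain, and ensembling gains at most a factor of two. For a fixed number $M$ of coupling constraints with bounded integer coefficients, the worst-case value of $E_r$ is $\Theta(1/r)$. The upper bound comes from a new dual-guided loss and needs no integrality or margin assumption. Finally, for integral problems, $M+1$ is the worst-case locality needed to find a nearly perfect model.

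## 1 Introduction

In the Predict-then-Optimize framework, a model estimates the unknown rewards of an optimization problem and a solver turns the estimates into a decision (Elmachtoub and Grigas, 2022). When the model class cannot represent the true rewards, its most accurate member need not make the best decisions. Decision-focused learning (DFL) therefore seeks the member with the best decisions directly. Doing so usually requires solving the downstream problem throughout training (Mandi et al., 2024).

Rodriguez-Diaz, Bansak and Paulson (2025) propose to avoid most of these solves. Their problems consist of pick-one groups coupled by resource constraints. Once the resources are priced by dual variables, the groups separate, and their Dual-Guided Loss (DGL) becomes an ordinary supervised objective. The solver is needed only to refresh the prices. Their regret theorem concerns an objective whose prices are recomputed for every candidate model, whereas their algorithms hold the prices fixed between refreshes. This leaves a basic question open. *Can a sequence of decoupled training problems, steered by a solver, find the best decision-making model in a class? If not, how much coupling must the loss retain?*

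We answer both questions for methods that treat the model class as a black box. We grant the learner exact minimization of every surrogate it proposes and unlimited computation between minimizations. We restrict only the number of times it accesses the class and the number $r$ of groups that one term of a surrogate may read. Our contributions are as follows.

- **An exact limit for every problem.** With $L$ models, $L^{o(1)}$ accesses and enough data, the minimax excess regret of learners that return a model from the class tends to $2E_r$. The quantity $E_r$ is an approximation error that depends only on the downstream problem. A single minimization attains the limit. Learners that return arbitrary decision rules cannot beat $E_r$ (Theorem 1).
- **An optimal local loss.** For $M$ coupling constraints with bounded integer coefficients, we construct an $r$-local dual-guided loss within $O(1/r)$ of the true decision loss at every prediction. The constant depends on $M$ and the coefficient bound, and not on the instance size. The rate is optimal already for one cardinality constraint (Theorem 2). Solving random subproblems of $r$ groups approximates the loss only to order $1/\sqrt r$.
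- **A threshold at $M+1$ groups.** On some integral problem with $M$ constraints, $M$-local training can be no better than guessing, even when the class contains a nearly perfect model. For DGL this happens with one constraint, under every refresh schedule. On all integral problems with $M$ constraints, an $(M+1)$-local loss avoids this failure (Theorem 3).

## 2 Related Work

**Decision-Focused Learning.** SPO+ (Elmachtoub and Grigas, 2022) and differentiable optimization layers (Wilder et al., 2019) keep the coupled problem inside the loss. So do the perturbation-gradient losses of Huang and Gupta (2024), which have best-in-class guarantees under misspecification. Several scalable alternatives are local in our sense. DGL, the solver-free WISE loss of Wan and Liu (2026), and the learned weighted squared errors of Shah et al. (2022) are $1$-local. The learned quadratic losses of Shah et al. are $2$-local. Our lower bounds apply to any adaptive sequence of such losses. Colini Baldeschi et al. (2025) compete with a finite family of decision rules by auditing their complete decisions, which is not a local operation.

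**Dual Variables in Learning Reductions.** Prices reduce population-level rate constraints to cost-sensitive classification (Agarwal et al., 2018), and Hu et al. (2023) construct predictors that serve many such constraints at once. In those settings one price vector serves the whole population. In DFL each pair of model and instance has its own prices, and our lower bound exploits this difference. Subsampling is an established way to train with non-decomposable losses (Kar et al., 2014), and we use it as a baseline.

**Approximation Theory and Oracle Lower Bounds.** The duality between local approximation and distributions with matching marginals is known (Bogdanov et al., 2016). Related dualities yield statistical-query lower bounds for agnostic learning (Dachman-Soled et al., 2015). Hazan and Koren (2016) prove lower bounds against optimization oracles in online learning. An exact minimization oracle responds to the extreme tail of a loss, so matching expectations is not enough for us. We supply the required tail comparison in Lemma 2.

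Our upper bound uses a Jackson-type kernel (see DeVore and Lorentz, 1993) and the proximity argument of Eisenbrand and Weismantel (2020). Its locality is a relative of the polynomiality of integrals over Minkowski sums (Pukhlikov and Khovanskii, 1992). The matching bound on $E_r$ is a discrete form of Bernstein's theorem on approximating $|t|$, proved with standard approximate-degree methods (see Bun and Thaler, 2022).

## 3 Problem Description

### 3.1 Learning Task

An instance has $N$ choices, partitioned into a set $\mathcal G$ of $n$ groups. Choice $i$ has features $w_i$ and reward $y_i\in[0,1]$. We observe $K$ independent instances $(w^{(k)},y^{(k)})$ from an unknown distribution. Choices within an instance may be arbitrarily dependent.

The model class is $\{h_\theta:\theta\in[L]\}$. Models predict item-wise, and we write $h_\theta(w)=(h_\theta(w_i))_{i\le N}$. The solver maps a prediction $\hat y\in\mathbb R^N$ to a decision $x(\hat y)$. Define the value per group by

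$$v(\hat y,y)=\frac1n\,y^\top x(\hat y)\in[0,1],\qquad J(\theta)=\mathbb E\,v(h_\theta(w),y).$$

The value of any other rule that maps features to feasible decisions is defined in the same way. The *excess regret* of a rule is $\max_\theta J(\theta)$ minus its value. This equals its decision regret per group minus the smallest regret in the class.

### 3.2 Downstream Problems Considered

Following Rodriguez-Diaz et al. (2025), $x(\hat y)$ solves

$$\max_{x\in\{0,1\}^N}\ \hat y^\top x\quad\text{s.t.}\quad Ax\le b,\qquad \sum_{i\in g}x_i=1\ \ \forall g\in\mathcal G. \tag{1}$$

The matrix $A$ has $M\ge1$ rows and columns $a_i$. We assume the problem is feasible and that the solver returns the lexicographically largest optimum. Capacitated assignment and knapsack have this form. So does the *selection problem*: each of an even number $n$ of items is selected or skipped, and at most $n/2$ may be selected.

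### 3.3 Local Training

A function $F:\mathbb R^N\to\mathbb R$ is **$r$-local** if

$$F(\hat y)=\sum_{S\subseteq\mathcal G,\ |S|\le r}F_S(\hat y_S),$$

where $\hat y_S$ collects the predictions in the groups $S$. The terms need not be convex or continuous. Every polynomial of degree at most $r$ is $r$-local. For fixed multipliers $\lambda$, DGL is the $1$-local function

$$-\frac1n\sum_{g\in\mathcal G}y_g^\top\,\mathrm{softmax}\big((\hat y-A^\top\lambda)_g/\tau\big).$$

Its dual-adjusted and squared-error-regularized variants are also $1$-local.

An **$r$-local learner** receives the training data and makes a sequence of *calls* of two kinds.

1. **Inspection.** It names an index $\theta$ and receives the function $h_\theta$.
2. **Minimization.** It chooses $r$-local functions $F_1,\dots,F_K$. It receives an index $\theta$ minimizing $\sum_kF_k(h_\theta(w^{(k)}))$, together with $h_\theta$. Ties are broken by a fixed order unknown to the learner.

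The learner has no other access to the class. Between calls it may randomize and compute without limit, and in particular it may solve (1) or its dual as often as it likes. It finally outputs a decision rule. It is *proper* if it names some $\theta$ and outputs $w\mapsto x(h_\theta(w))$.

The **locality gap** of problem (1) is

$$E_r=\sup_{y\in[0,1]^N}\ \inf_{F\ r\text{-local}}\ \sup_{\hat y\in\mathbb R^N}\big|v(\hat y,y)-F(\hat y)\big|. \tag{2}$$

Constants are local, so $E_r\le\frac12$. Also $E_r=0$ for $r\ge n$, which corresponds to keeping the solver inside the loss.

## 4 Method

We first construct a local loss and then state the guarantees. Some results use the following assumptions.

**A1. Bounded integer coefficients.** The entries of $A$ lie in $\{0,\dots,\Delta\}$, with $\Delta\ge1$.

**A2. Integral polytope.** The linear relaxation of (1) has only integer vertices.

Negative integer coefficients can be removed by shifting all columns of a group and adjusting $b$. Under A1 we may also assume $0\le b_j\le n\Delta$ for every $j$.

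### 4.1 Kernel Dual-Guided Loss

The idea is to average the decision value over nearby capacities. If the averaging density is a polynomial, the average turns out to be exactly local.

Assume A1 and put $U=n\Delta$. For each constraint $j$, add a *slack group* with two choices, whose columns are $0$ and $Ue_j$ and whose predictions and rewards are zero. Write $\bar A$ for the enlarged matrix. Let $\mathrm{LP}(\beta)$ maximize $\hat y^\top x$ over fractional pick-one vectors with $\bar Ax=\beta$, and let $x^{\rm LP}(\hat y;\beta)$ be its lexicographically largest optimum. The feasible right-hand sides form a full-dimensional polytope $Z\subseteq[0,2U]^M$. The program $\mathrm{LP}(b)$ is the relaxation of (1).

For odd $m$, let $\Psi$ be the probability density on $Z$ given by

$$\Psi(\beta)\ \propto\ k_m\!\left(\frac{\|\beta-b\|_2}{2U\sqrt M}\right)^{4M},\qquad k_m(t)=\frac{\sin(m\arcsin t)}{mt}.$$

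The function $k_m$ is an even polynomial of degree $m-1$, so $\Psi$ is a polynomial of degree $4M(m-1)$. The **kernel DGL** is

$$\ell_m(\hat y,y)=-\frac1n\int_Z\Psi(\beta)\;y^\top x^{\rm LP}(\hat y;\beta)\,d\beta. \tag{3}$$

Equation (5) in the Appendix rewrites (3) without any linear program. Each way of tying choices in at most $M$ groups proposes a price vector. The remaining groups respond to those prices as in DGL at zero temperature. Their reward is then weighted by $\Psi$, which measures how nearly the prices clear the market.

### 4.2 Regret Guarantees

Our first result shows that the locality gap governs all local training. It needs neither A1 nor A2. All proofs are in the Appendix.

**Theorem 1 (Exact limit of local training).** *Fix a problem (1) and $r\ge1$.*

*(a) There is a proper $r$-local learner that makes one call and, for every distribution and class, has excess regret at most*
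$$2E_r+\sqrt{2\log(2L/\delta)/K}$$
*with probability at least $1-\delta$.*

*(b) For every $\varepsilon\in(0,1)$ there are $a>0$ and $L_0$, depending only on the problem, $r$ and $\varepsilon$, with the following property. Let $L\ge L_0$, let $K$ be arbitrary, and take any $r$-local learner that makes at most $L^a$ calls. There are a distribution and a class of $L$ models such that*
$$\max_\theta J(\theta)\ge\tfrac12+E_r-\varepsilon,$$
*while the learner's output has expected value at most $\frac12+\varepsilon$. If the learner is proper, the last bound can be replaced by $\frac12-E_r+\varepsilon$.*

Thus, with $L^{o(1)}$ calls, as $L\to\infty$ and $K/\log L\to\infty$, the minimax excess regret of proper learners tends to $2E_r$. For unrestricted outputs it lies asymptotically between $E_r$ and $2E_r$.

The next result determines the order of $E_r$. Put

$$\kappa=(M-1)!\,\Delta^{M-1},\qquad \Gamma=M+(M+1)(2M\Delta+1)^M.$$

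**Theorem 2 (The locality gap is of order $1/r$).**

*(a) Assume A1. Let $r\ge4M$, and let $m$ be the largest odd integer not exceeding $r/(4M)$. Then $\ell_m(\cdot,y)$ is $r$-local, and for all $\hat y\in\mathbb R^N$ and $y\in[0,1]^N$,*
$$\big|\ell_m(\hat y,y)+v(\hat y,y)\big|\le\frac{240M^3\kappa\Delta}{r}+\frac\Gamma n.$$
*Consequently $E_r\le(240M^3\kappa\Delta+\Gamma)/r$ for every $r\ge1$. Under A2, $\Gamma$ can be replaced by $0$. For assignment to $M$ locations with integer capacities, $E_r\le240M^3/r$.*

*(b) The selection problem with $n\ge4r$ has $E_r\ge1/(640r)$.*

For fixed $M$ and $\Delta$, Theorems 1 and 2 show that locality $\Theta(1/\varepsilon)$ is necessary and sufficient for worst-case excess regret $\varepsilon$ with $L^{o(1)}$ calls. Since the bound in (a) holds at every prediction, it also applies to empirical minimization over infinite classes.

One might hope for more when the class contains a model that almost always decides correctly. In that case there is a sharp threshold.

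**Theorem 3 (Nearly perfect models).**

*(a) For every $M\ge1$, some problem with $M$ constraints satisfies A1 with $\Delta=1$, satisfies A2, and has $E_M=\frac12$. On this problem, with $r=M$, the class in Theorem 1(b) contains a model of value at least $1-\varepsilon$. The learner's expected value is at most $\frac12+\varepsilon$, and at most $\varepsilon$ if it is proper.*

*(b) Assume A2 and $n\ge M+1$. There is an $(M+1)$-local loss that vanishes exactly when $x(\hat y)=x(y)$. If some model returns $x(y^{(k)})$ on all but a fraction $\delta$ of the training instances, then every empirical minimizer of this loss does so on all but a fraction $\binom n{M+1}\delta$.*

### 4.3 Learning with Local Losses

#### 4.3.1 Dual Refresh Strategies

Consider no-update, fixed-frequency or automatic-update DGL, with the loss minimized exactly between refreshes. Each is a $1$-local learner. This remains true if one adds a proximal penalty on the predictions or combines the fitted models by boosting. For $M=1$, the problem in Theorem 3(a) is to choose at most one of two items. Even there, no schedule with $L^{o(1)}$ fits is guaranteed to beat a coin flip.

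The reason is that a model can rank the two items correctly while adding a different common offset to their predictions on each instance. The solver ignores the offset. A separable loss recognizes the good model only if it is given that model's own prices, and prices computed from other models do not reveal them.

This does not conflict with the regret theorem of Rodriguez-Diaz et al. (2025). Once the multipliers are treated as a function of $\hat y$, the loss is no longer local.

#### 4.3.2 Training on Random Subproblems

A simpler $r$-local loss draws $r$ groups uniformly without replacement and solves their relaxation with capacity $(r/n)b$. Let $-\ell^{\rm sub}_r(\hat y,y)$ be the expected true reward of this solution, divided by $r$.

**Proposition 1.** *Assume A1, $r\le n$, and that every group has a choice with a zero column. For all $\hat y$ and $y\in[0,1]^N$,*
$$\big|\ell^{\rm sub}_r(\hat y,y)+v(\hat y,y)\big|\le\frac{M^2\kappa\Delta}{2\sqrt r}+\frac\Gamma n.$$
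*The order $1/\sqrt r$ is attained on the selection problem as $n\to\infty$.*

## 5 Complexity Analysis

We compare the number of calls and the cost of evaluating each loss, for fixed $M$ and $\Delta$ and ignoring sampling error.

- **The exact decision loss** needs one minimization and has zero excess regret. Each evaluation solves (1).
- **DGL** needs no solves between refreshes. With exact fits, guaranteeing excess regret below $2E_1-\varepsilon$ requires $L^{\Omega(1)}$ calls, which is exponential in the description length $\log L$ of a model. Inspecting all $L$ models always suffices, so the call complexity in this range is $L^{\Theta(1)}$.
- **Random subproblems** need one minimization and give excess regret $O(1/\sqrt r)$ under the assumptions of Proposition 1. An unbiased evaluation solves a linear program on $r$ groups.
- **Kernel DGL** needs one minimization and gives the optimal order $1/r$. Formula (5) has $N^{O(M)}$ terms. Its advantage is in locality, and we do not claim that evaluating it is faster than solving the relaxation.

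## 6 Discussion

For black-box training, the worst-case quality of a decoupled surrogate is determined by how well it can approximate the decision value uniformly. Solver calls between fits do not improve this limit. With few coupling constraints, letting each term of the loss read more groups does improve it, at the rate $1/r$.

The lower bounds have a limited scope. They use unstructured model classes and strongly dependent groups, and the exponent $a$ may be very small. The prediction margins in Theorem 3(a) shrink relative to the range of the predictions as $\varepsilon\to0$. The bounds rule out guarantees that hold for all classes and distributions. They do not rule out good performance with independent groups, with prices that are stable across models, or for methods that exploit a model's parameterization. They also do not cover loss terms that combine groups from different instances. On the positive side, kernel DGL is piecewise constant and would need smoothing for gradient training, and we report no experiments. The optimal dependence of $E_r$ on $M$ remains open.

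---

# Supplementary Materials

## A Proof of Theorem 1

A function $F$ is $r$-local if and only if, for every set $S$ of $r+1$ groups and all $u,u'\in\mathbb R^N$,

$$\sum_{S'\subseteq S}(-1)^{|S'|}F(u'_{S'},u_{\mathcal G\setminus S'})=0. \tag{4}$$

Indeed, each term of an $r$-local function ignores some group of $S$ and therefore cancels. Conversely, inclusion–exclusion gives $F=\sum_SF_S$ with $F_S(u_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(u_{S'},0)$, and (4) forces $F_S=0$ when $|S|>r$.

**Lemma 1.** *The infimum in (2) is attained for every $y$. For every $\varepsilon>0$ there are $y\in[0,1]^N$ and finitely supported distributions $P_+,P_-$ on $\mathbb R^N$ that give each $r$-local function the same expectation and satisfy*
$$\gamma:=\tfrac12\big(\mathbb E_{P_+}v(\cdot,y)-\mathbb E_{P_-}v(\cdot,y)\big)\ge E_r-\varepsilon.$$

*Proof.* Fix $y$. For finite $V\subset\mathbb R^N$, let $e(V)$ be the least uniform error on $V$ of an $r$-local approximation to $v(\cdot,y)$. Put $e=\sup_Ve(V)\le\frac12$.

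On the compact product space $[-1,2]^{\mathbb R^N}$, consider the constraints (4) and the constraints $|F(u)-v(u,y)|\le e$. Each is closed and involves finitely many points. Any finite collection of them is satisfied by taking the best approximation on the points involved and setting it to zero elsewhere. By compactness some $F$ satisfies them all. Hence the infimum in (2) equals $e$ and is attained.

Choose $y$ and $V$ with $e(V)\ge E_r-\varepsilon$. If $e(V)=0$, take $P_+=P_-$. Otherwise, linear programming duality gives a signed measure $\nu$ on $V$ that annihilates all $r$-local functions, with $\|\nu\|_1=1$ and $\int v(\cdot,y)\,d\nu=e(V)$. It annihilates constants, so its positive and negative parts each have mass $\frac12$. Let $P_\pm$ be twice these parts. ∎

The next lemma converts equal expectations into comparable tails. Its constants do not depend on the number of summands or on their sizes.

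**Lemma 2.** *Let $P=\prod_jP_j$ and $R=\prod_jR_j$ be distributions on a finite product of finite sets. Suppose each $R_j$ gives every point mass at least $p>0$. Let $S=\sum_jF_j(\omega_j)$, where $\mathbb E_{P_j}F_j=\mathbb E_{R_j}F_j$ for all $j$. Then for every $t$,*
$$R(S\le t)\ge(p/12)^2\,P(S\le t)^{2/p^3}.$$

*Proof.* We may assume $P(S\le t)=e^{-q}>0$. Let $P'$ be $P$ conditioned on $S\le t$. Let $P'_j$ be its marginals, and let $d_j$ be the total variation distance between $P'_j$ and $P_j$. Since $P$ is a product, Pinsker's inequality and superadditivity of relative entropy give
$$2\sum_jd_j^2\le\sum_j\mathrm{KL}(P'_j\|P_j)\le\mathrm{KL}(P'\|P)=q.$$

Define a product distribution $R'=\prod_jR'_j$ as follows.

- If $d_j\le p/2$, put $R'_j=R_j+P'_j-P_j$. Every point has mass at least $p/2$, and $\chi^2(R'_j\|R_j)\le2d_j^2/p$.
- Otherwise, let $R'_j$ be a point mass at a minimizer of $F_j$. Then $\chi^2(R'_j\|R_j)\le1/p\le4d_j^2/p^3$.

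In both cases $\mathbb E_{R'_j}F_j\le\mathbb E_{P'_j}F_j$. Therefore $\mathbb E_{R'}S\le t$, and
$$\mathbb E_R\big[(dR'/dR)^2\big]=\prod_j\big(1+\chi^2(R'_j\|R_j)\big)\le e^{2q/p^3}.$$

Under $R'$, let $W_j$ be the centered summands and $W=\sum_jW_j$. Each satisfies $W_j^2\le(2/p)\mathbb EW_j^2$ almost surely. Expanding the fourth power gives $\mathbb EW^4\le(3/p)(\mathbb EW^2)^2$. If $W\not\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
$$R'(W\le0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac p{12}.$$
The final bound is trivial if $W\equiv0$. Another application of Cauchy–Schwarz yields
$$(p/12)^2\le R'(S\le t)^2\le R(S\le t)\,e^{2q/p^3}.\qquad∎$$

**Proof of Theorem 1(a).** Let $F_y$ attain the infimum in (2), and minimize $-\sum_kF_{y^{(k)}}(h_\theta(w^{(k)}))$. The minimizer's empirical value is within $2E_r$ of the best empirical value. By Hoeffding's inequality, with probability at least $1-\delta$ all $L$ empirical values are within $\sqrt{\log(2L/\delta)/(2K)}$ of their means. ∎

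**Proof of Theorem 1(b).**

**Step 1. A random learning task.** Take $y,P_\pm$ from Lemma 1 with $\gamma\ge E_r-\varepsilon/4$. Let $T$ be a large integer, and draw independent uniform signs $s_1,\dots,s_T$. An instance is a uniform $j\in[T]$. Its features are $w_i=(j,i)$. Its reward vector is $y$ if $s_j=+$ and $\mathbf 1-y$ otherwise. Every feasible decision has exactly $n$ ones, so its values under these two reward vectors sum to one.

A model is specified by one prediction vector for each $j$. Put $\eta=\varepsilon/4$ if the learner is proper, and $\eta=\frac12$ otherwise. Given the signs, draw the following independently across models and instances.

- A *planted* model predicts a draw from $P_{s_j}$ on instance $j$.
- Each of $L$ *decoys* predicts a draw from $\eta P_{s_j}+(1-\eta)P_{-s_j}$.

The planted model has mean value $\frac12+\gamma$, and each decoy has mean value $\frac12-(1-2\eta)\gamma$. To form the class, replace the decoy at a uniform index $\theta^*$ by the planted model. Minimization breaks ties by smallest index, except that $\theta^*$ comes last.

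**Step 2. A simulation with decoys only.** Condition on the signs, the training sample and the learner's random choices. Count the output of a proper learner as one more inspection, so that there are at most $Q=\lfloor L^a\rfloor+1$ calls. Run the learner on the original $L$ decoys, breaking ties by smallest index.

Every submitted loss is a sum, over distinct sampled instances, of $r$-local functions. On each instance, the planted and decoy distributions give such a function the same mean. On the union of the supports of $P_\pm$, the decoy distribution gives every point mass at least some $p>0$ that depends only on $P_\pm$ and $\eta$. Thus Lemma 2 applies. Put
$$c=(p/12)^2,\qquad C=2/p^3,\qquad a=\frac1{2C+2},\qquad\alpha=L^{-2a},$$
using the smaller value of $p$ from the two choices of $\eta$.

Fix a sequence $I$ of fewer than $Q$ indices. Let $\ell_I$ be the loss, if any, that the learner would submit after receiving these decoys as answers. Let $t_I$ be the smallest number such that a fresh planted model has $\ell_I\le t_I$ with probability at least $\alpha$. A planted model then has $\ell_I<t_I$ with probability less than $\alpha$.

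Given the decoys indexed by $I$, Lemma 2 shows that each other decoy independently has $\ell_I\le t_I$ with probability at least $c\alpha^C$. There are at most $L^Q$ sequences. Hence, except with probability $L^Q\exp(-c\alpha^C(L-Q))$, every minimization in the simulation returns a loss no larger than its threshold $t_I$.

**Step 3. The planted model is not found.** The real run agrees with the simulation unless the simulation receives index $\theta^*$, or the planted model strictly beats one of the returned minimizers. Given the signs, $\theta^*$ and the planted model are independent of the simulation. The runs therefore differ with probability at most
$$\frac QL+Q\alpha+L^Q\exp\big(-c\alpha^C(L-Q)\big).$$
Here $\alpha^CL=L^{2a}$, whereas $Q\log L=O(L^a\log L)$. The bound tends to zero uniformly in $K$ and $T$. Choose $L_0$ so that it is at most $\varepsilon/8$ for all $L\ge L_0$.

**Step 4. Bounding the learner's value.** If $\eta=\frac12$, the decoys are independent of the signs. The simulated output is then independent of $s_j$ for every unsampled $j$, so its expected value is at most $\frac12+K/T$.

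If the learner is proper, the simulated output is a decoy. Each decoy's value is an average of $T$ independent variables in $[0,1]$. By Hoeffding's lemma, the expected maximum over the decoys is at most
$$\tfrac12-(1-2\eta)\gamma+\sqrt{\frac{\log L}{2T}}\ \le\ \tfrac12-E_r+\frac\varepsilon2+\sqrt{\frac{\log L}{2T}}.$$

Take $T$ so large that $K/T$ and $\sqrt{\log L/(2T)}$ are at most $\varepsilon/8$. In both cases, the real learner's expected value is at least $\varepsilon/4$ below the claimed bound.

Increase $T$ until the planted model has value at least $\frac12+\gamma-\varepsilon/4$ with probability at least $1-\varepsilon/4$. Conditioning on this event changes the learner's expected value by at most $\varepsilon/4$. Some realization of the distribution and class within the event therefore satisfies both claims. ∎

## B Proofs of Theorem 2 and Proposition 1

Fix $\hat y$. To implement lexicographic tie-breaking, put $c_i=\hat y_i+\zeta^i$ for $i\le N$, with $\zeta>0$ sufficiently small, and put $c_i=0$ on the slack groups. Then $x(\hat y)$ is the unique integer optimum for $c$. For a fixed vector $u$ that is nonzero on the original groups, the sign of $c^\top u$ is the sign of the first nonzero entry of $(\hat y^\top u,u_1,\dots,u_N)$. Only finitely many such vectors occur below.

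A **pattern** $\sigma$ specifies subsets $\sigma_g\subseteq g$ of size at least two in some groups, possibly including slack groups. We require $\sum_g(|\sigma_g|-1)=M$. We also require that the $M$ differences $a_i-a_{i_g}$, for $i\in\sigma_g\setminus\{i_g\}$ and $i_g=\min\sigma_g$, form an invertible matrix $B_\sigma$. A pattern involves at most $M$ groups.

There is a unique price vector $\lambda_\sigma$ that makes the adjusted scores $c_i-a_i^\top\lambda_\sigma$ constant on each $\sigma_g$. Call $\sigma$ **active** if these choices maximize the adjusted score in their groups.

**Lemma 3.** *Assume A1 and let the slack bound $U>0$ be arbitrary.*

*(i) Whether $\sigma$ is active depends only on the predictions in its groups. Every other group $g$ has a unique best choice at prices $\lambda_\sigma$. Its indicator vector $z_g(\sigma)$ depends only on the predictions in $g$ and in the groups of $\sigma$.*

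*(ii) For active $\sigma$, let $X_\sigma$ be the set of fractional pick-one vectors that are supported on $\sigma_g$ in the groups of $\sigma$ and equal $z_g(\sigma)$ elsewhere. Each $x\in X_\sigma$ is the unique $c$-optimum of $\mathrm{LP}(\bar Ax)$. The cells $\bar AX_\sigma$ cover $Z$ and have disjoint interiors.*

*(iii) The map $\beta\mapsto y^\top x^{\rm LP}(\hat y;\beta)$ is $M^{3/2}\kappa$-Lipschitz on $Z$ in the Euclidean norm. For assignment, $\kappa$ can be replaced by $1$.*

*Proof.* (i) Take distinct choices $i,i'$ in one group that are not both in the pattern. Expand $a_i-a_{i'}$ in the columns of $B_\sigma$. This writes the difference of their adjusted scores as $c^\top u$, where $u$ does not depend on $\hat y$ and is supported on this group and the groups of $\sigma$.

The vector $u$ is nonzero, sums to zero in every group, and satisfies $\bar Au=0$. It cannot be supported on slack groups alone, because the vectors $Ue_j$ are linearly independent. So $c^\top u\ne0$, and its sign depends only on the stated predictions.

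(ii) By (i), $X_\sigma$ is the set of all maximizers of $(c-\bar A^\top\lambda_\sigma)^\top x$ over fractional pick-one vectors. The map $\bar A$ is injective on $X_\sigma$. This proves optimality and uniqueness.

Now take an optimal vertex of $\mathrm{LP}(\beta)$. The within-group column differences on its support are linearly independent. Unless $\beta$ lies in one of finitely many hyperplanes, there are exactly $M$ of them, so they define a pattern. By complementary slackness the pattern is active and the vertex lies in $X_\sigma$. The finitely many closed cells thus cover a dense subset of $Z$, and hence all of $Z$. At an interior point of a cell, the support of the unique optimum determines $\sigma$, so the interiors are disjoint. The cells and optima are the same for all small $\zeta$, so these optima are the lexicographic ones.

(iii) By (ii), the map is continuous and is affine on each cell. Its gradient on a cell solves $B_\sigma^\top\xi=d$, where $d$ lists the differences $y_i-y_{i_g}\in[-1,1]$. A slack column has right-hand side zero, so we may replace $Ue_j$ by $e_j$.

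The resulting matrix is invertible, with integer entries of absolute value at most $\Delta$. By Cramer's rule the entries of its inverse are at most $\kappa$ in absolute value. Hence $\|\xi\|_2\le M^{3/2}\kappa$, and convexity of $Z$ gives the claim. For assignment the columns have the form $e_j-e_{j'}$ or $e_j$. The matrix is then totally unimodular, so its inverse has entries in $\{0,\pm1\}$. ∎

**Lemma 4.** *Let $t(\beta)=\|\beta-b\|_2/(2U\sqrt M)$, with $U=n\Delta$. Then $\int_Z t\,\Psi\le10/m$.*

*Proof.* We have $0\le t\le1$ on $Z$ and $|k_m(t)|\le1/(mt)$. If $t\le1/m$, then $m\arcsin t\le\pi/2$, so $k_m(t)\ge2/\pi>\frac12$.

Let $V_0$ be the volume of $Z\cap\{t\le1/m\}$. The normalizing integral of $k_m^{4M}$ is at least $2^{-4M}V_0$. Since $Z$ is convex and contains $b$, the volume of $Z\cap\{t\le2^{j+1}/m\}$ is at most $2^{(j+1)M}V_0$. For $j\ge2$, the shell $2^j/m<t\le2^{j+1}/m$ therefore contributes at most
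$$\frac{2^{j+1}}m\cdot2^{-4Mj}\cdot2^{(j+1)M}\cdot2^{4M}=\frac{2^{j+1}\,2^{M(5-3j)}}m\le\frac{2^{6-2j}}m.$$
These terms sum to $16/(3m)$. The region $t\le4/m$ contributes at most $4/m$. ∎

The next proof adapts Eisenbrand and Weismantel (2020) to pick-one groups. It uses the Steinitz lemma in the form of Grinberg and Sevastyanov (1980): vectors in $\mathbb R^M$ with sup norm at most $\Delta$ and sum zero can be ordered so that every partial sum has sup norm at most $M\Delta$.

**Lemma 5.** *Under A1, the solutions $x^I=x(\hat y)$ and $x^*=x^{\rm LP}(\hat y;b)$ differ in at most $\Gamma$ original groups. Under A2 they agree.*

*Proof.* The second claim follows from uniqueness of the optimum for $c$. For the first, Lemma 3 shows that $x^*$ is fractional in at most $M$ groups. Let $\mathcal D$ be the set of remaining original groups in which the solutions differ, and let $s^I,s^*\ge0$ be their slack vectors $b-Ax$.

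List the integer vectors $A_g(x^I_g-x^*_g)$ for $g\in\mathcal D$, where $A_g$ consists of the columns in $g$. Round $s^I-s^*$ toward zero to an integer vector $d$, and add $|d_j|$ copies of $\operatorname{sign}(d_j)e_j$ to the list. Since $Ax^I+s^I=Ax^*+s^*$, the sum of the list has sup norm at most $M\Delta+1\le(M+1)\Delta$. Append $M+1$ integer vectors of sup norm at most $\Delta$ to make the sum zero.

In a Steinitz order, the partial sums take at most $(2M\Delta+1)^M$ values. Suppose $|\mathcal D|>(M+1)(2M\Delta+1)^M$. Then one value occurs at least $M+2$ times, and these occurrences cut the cyclic list into at least $M+2$ nonempty blocks with sum zero. Some block contains no appended vector. It must involve a group, because the listed unit vectors cannot cancel one another.

Exchange the choices of $x^I$ and $x^*$ on the groups of this block. Both new slack vectors lie coordinatewise between $s^I$ and $s^*$, so both new solutions are feasible, and the modified $x^I$ is still integer. The two objective changes sum to zero. Uniqueness of the two optima requires both to be negative, a contradiction. ∎

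**Proof of Theorem 2(a).**

**Step 1. Locality.** By Lemma 3(ii), changing variables on each cell gives

$$\ell_m(\hat y,y)=-\frac1n\sum_\sigma\mathbf 1\{\sigma\text{ active}\}\,|\det B_\sigma|\int_{X_\sigma}\Psi(\bar Ax)\,y^\top x\;dx. \tag{5}$$

The integral runs over the $M$ free coordinates in the groups of $\sigma$, whose domain does not depend on $\hat y$. It is a polynomial of degree at most $4M(m-1)+1$ in the coordinates of the vectors $z_g(\sigma)$, and its coefficients do not depend on $\hat y$. By Lemma 3(i), each monomial, multiplied by the indicator, reads at most
$$4M(m-1)+1+M\le4Mm\le r$$
groups.

**Step 2. Accuracy.** Lemmas 3(iii) and 4, together with $m\ge r/(12M)$, give
$$\Big|\ell_m(\hat y,y)+\tfrac1n\,y^\top x^{\rm LP}(\hat y;b)\Big|\le\frac{M^{3/2}\kappa}n\cdot2n\Delta\sqrt M\cdot\frac{10}m\le\frac{240M^3\kappa\Delta}r.$$
By Lemma 5, passing to the integer solution adds at most $\Gamma/n$, and adds nothing under A2.

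The bound on $E_r$ follows when $4M\le r<n$. It is trivial otherwise, because $E_r\le\frac12$ always and $E_r=0$ for $r\ge n$. Assignment with integer capacities satisfies A2 and has $\Delta=1$, and Lemma 3(iii) allows $\kappa=1$. ∎

**Proof of Theorem 2(b).**

**Step 1. Reduction to one variable.** Give reward $1$ for selecting an item and $0$ for skipping it. Restrict to predictions that are $\pm1$ for selecting and $0$ for skipping. If $k$ items have prediction $+1$, the value is $\min(k,n/2)/n$.

On this cube an $r$-local function is a multilinear polynomial of degree at most $r$. Averaging the best approximation over permutations gives a polynomial in $k$ of degree at most $r$ that is within $E_r$ of the value for $k=0,\dots,n$.

Put $q=\lfloor n/(4r)\rfloor\ge n/(8r)$ and $k=n/2+qt$. The value becomes $\frac12+q(t-|t|)/(2n)$. Taking the even part and rescaling gives an even polynomial $f$ of degree at most $r$ with
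$$\big|f(t)-t\big|\le e:=2nE_r/q\qquad\text{for }t=0,1,\dots,2r.$$

**Step 2. Interpolation.** Lagrange interpolation in the variable $t^2$, at $t=0,2,\dots,2r$, gives $f(1)=\sum_{j=0}^r\omega_jf(2j)$. The weights are
$$\omega_0=\prod_{i=1}^r\Big(1-\frac1{4i^2}\Big),\qquad\omega_j=\frac{(-1)^{j-1}\,2\omega_0}{4j^2-1}\cdot\frac{(r!)^2}{(r+j)!\,(r-j)!}\quad(j\ge1).$$
The factorial ratio is at most one and decreases in $j$. Since $\sum_{j\ge1}2/(4j^2-1)=1$, we get $\sum_j|\omega_j|\le2\omega_0\le\frac32$.

For $j\ge1$ the terms $2j\omega_j$ alternate in sign and decrease in magnitude, so their sum is at most $2\omega_1$. This equals $\frac12$ for $r=1$. For $r\ge2$ it is at most $\frac43\omega_0\le\frac43\cdot\frac{45}{64}=\frac{15}{16}$. Hence
$$1-e\le f(1)\le\tfrac{15}{16}+\tfrac32e.$$
Thus $e\ge1/40$, and $E_r\ge q/(80n)\ge1/(640r)$. ∎

**Proof of Proposition 1.** Let $x^*$ be the optimum of the full relaxation, $s^*$ its slack, and $S$ the sampled groups. By complementary slackness with the same multipliers, $x^*_S$ is optimal for the subproblem with capacity $\beta=A_Sx^*_S+(r/n)s^*$. Its expected reward is $(r/n)\,y^\top x^*$.

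Each coordinate of $\beta-(r/n)b$ is a centered sum of $r$ draws without replacement from numbers in $[0,\Delta]$. Hence $\mathbb E\|\beta-(r/n)b\|_2\le\Delta\sqrt{Mr}/2$. The zero columns make both capacities feasible. Apply Lemma 3 to the subproblem with $U=2n\Delta$, so that the slack bounds are redundant at both capacities. Dividing by $r$ and applying Lemma 5 gives the upper bound.

For the selection problem, use the rewards and predictions of the previous proof with $k=n/2$. The error is $\mathbb E|H-r/2|/(2r)$, where $H$ counts the sampled items with prediction $+1$. As $n\to\infty$, $H$ tends in law to $\mathrm{Bin}(r,\frac12)$, so the error is of order $1/\sqrt r$. ∎

## C Proof of Theorem 3

**(a)** Take items $0,1,\dots,M$, each of which is selected or skipped. For each $g\ge1$, forbid selecting both item $0$ and item $g$. The relaxation is the stable set polytope of a star, so A2 holds, and A1 holds with $\Delta=1$.

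Give reward $1$ for selecting item $0$ and for skipping each other item, and reward $0$ otherwise. Restrict to predictions that are $0$ for skipping and $u_g>0$ for selecting. The value is $1$ if $u_0>\sum_{g\ge1}u_g$, and it is $0$ if $u_0<\sum_{g\ge1}u_g$.

Under $P_\pm$, draw $u_1,\dots,u_M$ independently and uniformly from $\{1,\dots,q\}$, and put $u_0=\sum_{g\ge1}u_g\pm\frac12$. The value is always $1$ under $P_+$ and always $0$ under $P_-$. After any one coordinate is deleted, the two distributions are within total variation distance $1/q$.

Let $F$ be a best $M$-local approximation, so that $F$ takes values in $[-\frac12,\frac32]$. Apply (4) with $u'_g=1$ for every $g$. It expresses $F(u)$ as a signed sum of fewer than $2^{M+1}$ functions, each of which ignores a coordinate and takes values in $[-\frac12,\frac32]$. Therefore
$$1-2E_M\le\mathbb E_{P_+}F-\mathbb E_{P_-}F\le2^{M+2}/q.$$
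Letting $q\to\infty$ gives $E_M=\frac12$. The remaining claims follow from Theorem 1(b).

**(b)** Put $x^\circ=x(y)$, and let $c$ be the perturbation of $\hat y$ from Appendix B. For each group, define the convex set
$$C_g=\Big\{\lambda\in\mathbb R^M_{\ge0}:\ \lambda^\top(b-Ax^\circ)=0,\ \text{ the choice of }x^\circ\text{ in }g\text{ maximizes }c_i-a_i^\top\lambda\text{ over }i\in g\Big\}.$$
By A2, $x(\hat y)=x^\circ$ if and only if $x^\circ$ is optimal for $c$ in the relaxation. By complementary slackness, this holds if and only if all the sets $C_g$ have a common point. By Helly's theorem in $\mathbb R^M$, this holds if and only if every $M+1$ of them do.

Define the loss as the number of sets $S$ of $M+1$ groups for which $\bigcap_{g\in S}C_g$ is empty. By Farkas' lemma, each such event is decided by the signs of finitely many polynomials in $\zeta$. It is therefore constant for all small $\zeta$, and this constant depends on the prediction only through $\hat y_S$.

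The loss is thus $(M+1)$-local. It is zero when $x(\hat y)=x^\circ$, and it lies between $1$ and $\binom n{M+1}$ otherwise. The fraction of training instances on which a minimizer errs is at most its average loss, which is at most $\binom n{M+1}\delta$. ∎
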